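# The approximation ratio of SLISE via areas

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust regression method SLISE replaces a hard error tolerance with a smooth objective. Björklund et al. (2022) justify this by showing that the smooth optimum is an $\mathcal O(\log n)$-approximation for the original problem at a matching tolerance, where $n$ is the number of data items. In this paper we prove their theorem directly, by comparing the area under a staircase with the rectangles that fit beneath it. The proof needs no auxiliary lemmas, and it repairs a factor of $n/(n-1)$ in the published formula for the ratio. It also shows that the ratio is bounded independently of $n$ whenever some linear model fits a fixed fraction of the data.

**Keywords** Robust Regression · Error Tolerance · Approximation Ratio · Layer-Cake Formula

## 1 Introduction

A regression model can be protected from outliers by letting it ignore the items that it fits badly. The SLISE method (Björklund et al. 2019, 2022) draws a corridor of fixed width around a linear model and rewards the model for each item inside. The reward is discontinuous, so the method optimises a smoothed version, in which each item has a weight that decays with its residual. It is then natural to ask *how much is lost by the smoothing*.

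The main approximation theorem of Björklund et al. (2022, Theorem 5) answers this question. At a specific corridor width, determined by the smooth optimum, the loss is at most a factor of $\mathcal O(\log n)$.

To see the idea of our proof, plot against $s$ the number of items whose weight exceeds $s$. The result is a descending staircase, and the smooth objective is the area beneath it. A corridor corresponds to a rectangle under the staircase. No rectangle has more area than the staircase, which gives the approximation inequality. If no rectangle has area above $M$, then the staircase lies below the hyperbola $M/s$, which gives the logarithm.

### 1.1 Related work

Scoring a model by the number of items within a tolerance goes back at least to RANSAC (Fischler and Bolles 1981). The computational hardness of maximising this number is studied by Chin et al. (2018).

Comparing a staircase with its rectangles is classical. The two directions are Markov's inequality and the bound of the $\ell^1$-norm by the weak $\ell^1$-norm, for which we use the layer-cake formula (Lieb and Loss 2001). In pricing, the same comparison shows that a single price collects a logarithmic fraction of the buyers' total value (Goldberg et al. 2001; Guruswami et al. 2005; Balcan et al. 2008). The refinement for bounded values that we use in Sect. 3.3 also has a counterpart there (Kremer and Snyder 2018). We claim no novelty for these tools.

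The closest work, and the only earlier proof of the theorem that we know of, is Björklund et al. (2022, Sect. 3). That proof first compares two smoothed objectives (Theorem 4). It then adapts the comparison to a hard corridor by minimising a quotient of two rewards (Lemma 1), characterises the best tolerance (Lemma 2), and places that tolerance at a residual. Finally, it sorts the residuals and bounds their weights one at a time.

We retain their choice of tolerance and their way of using the optimality of the smooth solution. Their final harmonic sum is a discrete form of the weak $\ell^1$ bound. The simplification comes from applying that bound directly to item counts.

### 1.2 Contributions

We prove the theorem with one chain of inequalities and one integral (Theorem 1). There is no second smoothed objective, no quotient to minimise, no need to locate the best tolerance, and no sorting. The formula for the weights is never used: any positive, continuous, non-increasing weight function will do.

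Two of the steps that we avoid, the evaluation of the minimum and the location of the tolerance, are not valid in general. We show that the published ratio needs a factor of $n/(n-1)$, which affects neither the matching tolerance nor the order $\mathcal O(\log n)$ (Observation 1). We also obtain a bound that is independent of $n$ (Corollary 1). The separate results of Björklund et al. (2022) on NP-hardness and the breakdown value are neither used nor reproved here.

### 1.3 Organisation

Section 2 defines the regression problem. Section 3 introduces the smoothing, with the complete proof in Sect. 3.1. We examine the constants in Sect. 3.2 and datasets with many non-outliers in Sect. 3.3. Section 4 concludes.

## 2 Problem definition

Consider $n\ge2$ data items $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, and put $\theta=1-1/n$. For a model $\alpha\in\mathbb R^d$ and a tolerance $t>0$, denote the absolute residuals and the set of items in the corridor by

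$$
r_i(\alpha)=|y_i-\alpha^\top x_i|,\qquad S_t(\alpha)=\{i: r_i(\alpha)\le t\}.
$$

As in the original theorem, there is no regularisation term. We write the problem as a maximisation of the negated SLISE loss.

**Problem 1** Given the data and a tolerance $t>0$, find a model $\alpha$ maximising

$$
G_t(\alpha)=\sum_{i\in S_t(\alpha)}\bigl(t^2-r_i(\alpha)^2/n\bigr).
$$

Every summand lies between $\theta t^2$ and $t^2$, so

$$
\theta\,|S_t(\alpha)|\le G_t(\alpha)/t^2\le |S_t(\alpha)|. \tag{1}
$$

## 3 Numeric approximation

Fix a tolerance $\varepsilon\ge0$, a steepness $\beta\ge0$, and a constant $\omega>0$. SLISE gives an item with residual $r\ge0$ the *weight*

$$
f(r)=-\sigma\bigl(\beta(\varepsilon^2-r^2)\bigr)\,\phi\bigl(r^2/n-\varepsilon^2\bigr),
$$

where

$$
\sigma(u)=\frac1{1+e^{-u}},\qquad
\phi(u)=\begin{cases}u,&u\le-\omega,\\ -(u^2/\omega+\omega)/2,&-\omega<u<0,\\ -\omega/2,&u\ge0.\end{cases}
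$$

Both $\sigma$ and $\phi$ are continuous and non-decreasing, with $\sigma>0>\phi$. Hence $f$ is *positive, continuous, and non-increasing* on $[0,\infty)$.

The smooth objective is the total weight $F(\alpha)=\sum_{i=1}^n f(r_i(\alpha))$. Let $\alpha_1$ be a maximiser of $F$, and define the *approximation ratio* at tolerance $t$ by

$$
K_t=\frac{t^2F(\alpha_1)}{f(t)\,G_t(\alpha_1)}, \tag{2}
$$

with $K_t=\infty$ if $S_t(\alpha_1)$ is empty. A *matching tolerance* $\varepsilon^*$ is a minimiser of $K_t$, and a *matching solution* $\alpha^*$ is a solution of Problem 1 at $t=\varepsilon^*$.

In the notation of Björklund et al. (2022), $F$ is $G_1$ and $G_{\varepsilon^*}$ is $G_2^*$. The ratio printed in their Lemma 1 equals $\theta K_t$. Since $\theta$ does not depend on $t$, our matching tolerances and solutions are exactly theirs.

### 3.1 Approximation ratio

We state the theorem for $K=\inf_{t>0}K_t$, so that it also covers the case where the infimum is not attained.

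**Theorem 1** *For every model $\alpha$ and every $t>0$ with $K_t<\infty$, we have $G_t(\alpha)\le K_tG_t(\alpha_1)$. Moreover, $\theta K\le1+\ln n$. In particular, every matching solution satisfies*

$$
G_{\varepsilon^*}(\alpha^*)\le K_{\varepsilon^*}G_{\varepsilon^*}(\alpha_1),\qquad
K_{\varepsilon^*}\le\frac n{n-1}(1+\ln n)=\mathcal O(\log n).
$$

**Proof** Each item in $S_t(\alpha)$ has weight at least $f(t)$. By Eq. (1),

$$
f(t)\,G_t(\alpha)/t^2\le f(t)\,|S_t(\alpha)|\le F(\alpha)\le F(\alpha_1),
$$

which is the first claim.

For the second, let $M=\sup_{t>0}f(t)|S_t(\alpha_1)|$, so that $0<M\le nf(0)$. Equations (1) and (2) give $\theta K\le F(\alpha_1)/M$.

For $s>0$, let $m(s)$ be the number of items whose weight under $\alpha_1$ exceeds $s$. If there are any, choose $t$ just above the largest of their residuals. They all lie in $S_t(\alpha_1)$, and $f(t)>s$ by continuity. Thus $s\,m(s)\le M$. In particular, the integer $m(s)$ is zero for $s>M$. An item of weight $w$ is counted by $m(s)$ exactly when $0<s<w$, so

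$$
F(\alpha_1)=\int_0^M m(s)\,ds\le\int_0^M\min(n,M/s)\,ds=M(1+\ln n). \tag{3}
$$

Hence $\theta K\le1+\ln n$. $\square$

### 3.2 Constants

This subsection relates our constants to the published ones and is not needed for the proof.

Theorem 1 bounds the printed ratio $\theta K_{\varepsilon^*}$ by $1+\ln n$, which is the bound reached in the original proof. The approximation inequality, however, has $K_{\varepsilon^*}$ in place of $\theta K_{\varepsilon^*}$. This change is unavoidable.

**Observation 1** *Let $n\ge2$, $\beta>0$, and $c<1$. There is a dataset on which a matching tolerance exists and $G_{\varepsilon^*}(\alpha^*)>cK_{\varepsilon^*}G_{\varepsilon^*}(\alpha_1)$.*

**Proof** Take $x_i=0$ and $y_i=a\in(0,1)$ for all $i$. All models have the same residuals, so it suffices to make $cK_{\varepsilon^*}<1$. We have $K_t=\infty$ for $t<a$, and

$$
K_t=\frac{f(a)}{f(t)\bigl(1-a^2/(nt^2)\bigr)}\qquad\text{for }t\ge a.
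$$

This expression is continuous and tends to infinity with $t$, so it has a minimiser $\varepsilon^*$. Finally, $1\le K_{\varepsilon^*}\le K_{\sqrt a}\to1$ as $a\to0$. $\square$

In this example $K_a=1/\theta>1$. For small $a$, the matching tolerance is therefore not a residual.

The discrepancy comes from the quantity

$$
k_t=\min_{0\le r\le t}\frac{f(r)}{t^2-r^2/n},
$$

which the original proof evaluates at $r=t$, although the minimum can lie elsewhere. One could instead read the original theorem with the true minimum, that is, with the ratio $\widetilde K_t=F(\alpha_1)/(k_tG_t(\alpha_1))$. That version follows as well. The approximation inequality is $k_tG_t(\alpha)\le F(\alpha)\le F(\alpha_1)$, and $k_t\ge f(t)/t^2$ gives $\inf_t\widetilde K_t\le K$.

For $n\ge9$, even the corrected ratio $K$ is at most $1+\ln n$. Since $m(s)$ is an integer, we may replace $M/s$ by $\lfloor M/s\rfloor$ in Eq. (3). This gives $\theta K\le H_n$, where $H_n=\sum_{j=1}^n1/j$. The difference

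$$
\theta(1+\ln n)-H_n=1-(H_n-\ln n)-(1+\ln n)/n
$$

increases with $n$ and is positive at $n=9$.

The bound $K\le H_n/\theta$ is nearly exact when $\beta>0$. In that case $f$ decreases to zero, so we can take $x_i=0$ and $0<y_1<\dots<y_n$ with $f(y_i)=f(y_1)/i$. Then $M=f(y_1)$ and $F(\alpha_1)=MH_n$, and Eqs. (1) and (2) give $K\ge H_n$.

### 3.3 Datasets with many non-outliers

In robust regression one usually expects some model to fit a sizeable fraction of the data. Under this assumption, changing the upper limit of the integral removes the growth in $n$.

**Corollary 1** *Suppose that $\omega\le\theta\varepsilon^2$ and that some model $\alpha_0$ has $|S_\varepsilon(\alpha_0)|\ge pn$, where $p>0$. Then*

$$
K\le\frac2\theta\ln\frac4{\theta p}\le4\ln\frac8p .
$$

**Proof** The condition on $\omega$ gives $f(0)\le\varepsilon^2$ and $f(\varepsilon)=\theta\varepsilon^2/2$. Hence $M/n\le\varepsilon^2$, the count $m(s)$ vanishes for $s\ge\varepsilon^2$, and $F(\alpha_1)\ge F(\alpha_0)\ge pn\theta\varepsilon^2/2$. With $L=F(\alpha_1)/M$, we obtain

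$$
L\le\frac1M\int_0^{\varepsilon^2}\min(n,M/s)\,ds
=1+\ln\frac{n\varepsilon^2}M
\le1+\ln\frac{2L}{\theta p}
\le\frac L2+\ln\frac4{\theta p},
$$

where the last step uses $1+\ln(L/2)\le L/2$. The claim follows from $\theta K\le L$ and $\theta\ge1/2$. $\square$

## 4 Conclusions

The approximation theorem for SLISE follows from viewing the smooth objective as the area under a staircase and the rescaled hard objective as, up to the factor $\theta$, a rectangle beneath it (Sect. 3.1). The same view gives the correct normalisation of the ratio (Sect. 3.2) and a constant bound when the fraction of non-outliers is fixed (Sect. 3.3).

Like the original theorem, these results concern a global maximiser of the smooth objective, which the SLISE algorithm is not guaranteed to find. The bound on $K$ in Theorem 1 does not use optimality, however. A model within a factor $\rho$ of the smooth optimum therefore satisfies the approximation inequality at its own matching tolerance, with an additional factor $\rho$. Future work could seek conditions on the data under which the algorithm keeps $\rho$ bounded.
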